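# A Sharp Half-Sphere Threshold for ℓ₀ Sparse-Group Decomposition of Diffusion MRI Signals with Finitely Many Tensor Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-group estimation is used in diffusion MRI (DMRI) to separate tissue signals without fixing the fiber response function (RF). We determine when this separation is unique. White matter is modeled by finitely many prolate, axially symmetric tensors of unknown number and anisotropy, each with its own arbitrary fiber orientation distribution function (FODF). Over a continuum of directions, the ℓ₀ sparse-group penalty measures occupied area as a fraction of the sphere. We prove that, given the noiseless signal on one shell, minimizing this penalty recovers the anisotropies, the shell-weighted FODFs, and the isotropic signal whenever the true penalty is below 1/2. The constant is exact and, if the diffusivities are unrestricted, no finite number of shells improves it. The sparse-group LASSO with direction-independent weights has no positive threshold. We also characterize all compact dictionaries of such tensors that one shell identifies.

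For samples with noise level ε, we assume that the anisotropies are bounded and separated from each other and from zero, and that most caps in a fixed family contain no fibers. We then give an estimator with FODF error O(1/L) and isotropic-signal error exp(−Ω(L)), where L ~ log(1/ε)/log log(1/ε). These orders cannot be improved even when the RF is known. The proofs rest on an identity that turns single-shell DMRI into an inverse source problem for the harmonic oscillator.

**Index Terms**—Diffusion MRI; blind spherical deconvolution; ℓ₀ regularization; identifiability; minimax rates

## I. Introduction

A brain voxel usually contains white matter (WM), gray matter (GM), and cerebrospinal fluid (CSF). Its WM may consist of several bundles that cross, bend, and fan, and whose diffusivities differ. To attribute a signal change to disease in one of these components, one must first know that the signal determines the components.

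Spherical deconvolution [1] and its multi-tissue extension [2] fix one RF for each tissue. Yap, Zhang, and Shen [3] replaced each RF by a response function group (RFG). They selected directions and RFs with an ℓ₀ sparse-group penalty, so that the RF can vary within a voxel. Their experiments favor this penalty over its convex relaxation. Their analysis concerns convergence to a local minimizer, and leaves open whether even the global minimizer is the true decomposition.

There is reason for doubt. On one shell, an isotropic compartment looks exactly like uniformly dispersed fibers. Similarly, a coherent bundle looks exactly like a dispersed bundle with a sharper RF. Moreover, an RFG with J members introduces J unknown distributions on the sphere, while a shell provides only one function on the sphere.

In this paper, we show that for tensor RFs, sparsity removes all these ambiguities up to a sharp threshold. The shell-weighted decomposition is unique among those in which each RF is used on less than half of the sphere. This holds for every finite J, and neither J nor the anisotropies need to be known.

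## II. Related Works

Kent [4] proved identifiability for finite mixtures of a large class of directional distributions. In DMRI, this corresponds to finitely many perfectly coherent bundles. Scherrer and Warfield [5] showed that, on one shell, the weight of a tensor can be traded against its isotropic part. Our results imply that, below the threshold, this is the only ambiguity in the WM signal, even for dispersed bundles.

Multi-tissue deconvolution [2] uses several diffusion weightings to tell tissues apart. Dhollander and Connelly [6] proposed an iterative single-shell alternative with fixed RFs. Novikov et al. [7] analyzed the degeneracies that arise when one parametric RF is shared by all directions. Recent work that assigns a separate RF to each bundle restricts the bundles to single directions [8]. We know of no earlier uniqueness theorem or optimal rate for arbitrary dispersed FODFs with several unknown RFs. Daducci et al. [9] observed that the ℓ₁ penalty is at odds with the unit sum of the volume fractions. We give an obstruction that also covers the sparse-group LASSO [10].

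The closest mathematical work is in geophysics. Baratchart and Gerhards [11] showed that harmonic fields generated on two given concentric spheres can be separated if the outer source is confined to a proper subregion. See also [12]. The use of a gap in the outer source is their idea. Here we first have to uncover a differential equation behind the DMRI kernel. We then treat any number of unknown spheres with unknown supports. Halving a uniqueness condition to handle unknown supports is the argument of Donoho and Elad [13]. Our criterion for dictionaries transfers the harmonic approximation theory of Keldysh [14] and Deny [15] to this equation.

## III. Contributions

Our contributions are as follows:

(i) We find the exact threshold for noiseless ℓ₀ sparse-group recovery with finitely many tensor RFs (Theorem 1). We show that the convex relaxation with direction-independent weights has threshold zero (Theorem 2).

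(ii) We give a necessary and sufficient condition for a compact, possibly continuous, tensor dictionary to be identifiable from one shell (Theorem 3).

(iii) For bounded, separated anisotropies and a majority of empty caps, we give an estimator that needs no search over supports and attains the minimax orders of error (Theorem 4).

All proofs are in the appendix.

## IV. Proposed Approach

### A. Response Function Groups (RFGs)

Let $\mathbb S$ be the unit sphere and $\omega$ its area measure, normalized so that $\omega(\mathbb S)=1$. All measures describing tissue are finite and even, that is, invariant under $w\mapsto-w$. We use the model of [3] with continuous fiber directions and with baseline intensities absorbed into the weights. For diffusion weighting $b$ and gradient direction $g\in\mathbb S$,

$$S(b,g)=f_0(b)+\sum_{j=1}^J\int_{\mathbb S}e^{-b\lambda_{\perp,j}-b(\lambda_{\parallel,j}-\lambda_{\perp,j})(v\cdot g)^2}\,d\Phi_j(v).\tag{1}$$

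Here $\lambda_{\parallel,j}>\lambda_{\perp,j}\ge0$, the measure $\Phi_j\ge0$ is the FODF of the $j$-th RF, and $f_0(b)\ge0$ is the total signal of GM and CSF.

Fix a shell $b>0$. Put $r_j=\sqrt{b(\lambda_{\parallel,j}-\lambda_{\perp,j})}$, and let $F_j=e^{-b\lambda_{\perp,j}}\Phi_j$ be the shell-weighted FODF. We represent the $j$-th RF in direction $v$ by the point $r_jv\in\mathbb R^3$, and all isotropic RFs by the origin. Writing $[F]_r$ for the image of $F$ under $v\mapsto rv$, we can express the signal on the shell as

$$S_\nu(g)=\int e^{-(w\cdot g)^2}\,d\nu(w),\qquad \nu=f_0\delta_0+\sum_j[F_j]_{r_j}.\tag{2}$$

RFs with equal radii are merged into one *layer*. No merging occurs in [3], where $\lambda_\parallel$ is common to all RFs.

More generally, a *decomposition* is any compactly supported even measure $\nu\ge0$ on $\mathbb R^3$. Its *isotropic signal* is $\nu(\{0\})$. Its FODF is the image of the rest of $\nu$ under $w\mapsto w/|w|$. We call $\nu$ *layered* if it has the form in (2), with finitely many distinct positive radii.

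### B. Estimation of the Decomposition

The continuum counterpart of counting active directions is the occupied area

$$|F|_0=\inf\{\omega(E):E\text{ Borel},\ F(\mathbb S\setminus E)=0\}.$$

The penalty of [3] then becomes

$$R_\alpha(\nu)=\alpha\sum_j|F_j|_0+(1-\alpha)\Big|\sum_jF_j\Big|_0,\qquad 0\le\alpha\le1.$$

The finitely many isotropic terms vanish in this normalization. Given a noiseless signal $S$, we consider

$$\min\{R_\alpha(\nu):\nu\text{ layered},\ S_\nu=S\}.\tag{3}$$

The number of layers and their radii are free in (3).

For given radii and weights $\gamma_j\ge0$, the sparse-group LASSO uses instead

$$\Lambda(\nu)=\gamma_0f_0+\alpha\sum_j\gamma_jF_j(\mathbb S)+(1-\alpha)\int\Big(\sum_j\gamma_j^2\Big(\frac{dF_j}{dF}\Big)^2\Big)^{1/2}dF,$$

where $F=\sum_jF_j$.

### C. Optimization

For noisy data, fix $0<d\le1/2$ and $\rho\ge1$. Let $\mathcal D$ consist of the layered decompositions of mass at most one whose radii lie in $[d,\rho]$ and are at least $d$ apart.

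Fix also $N\ge3$ caps

$$V_i=\{v\in\mathbb S:|v\cdot e_i|>\cos\vartheta\},\qquad e_i\in\mathbb S,$$

with $0<\vartheta<\pi/4$ and pairwise disjoint closures. These act as groups of directions. Let $\mathcal D_i$ consist of the members of $\mathcal D$ for which $V_i$ is *empty*, meaning that the FODF gives it no mass.

For a noise level $0<\varepsilon\le1$, let $L$ be the largest integer with $L!\le1/\varepsilon$. Then $L\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. We sample at the nodes $g_1,\dots,g_P$ of a quadrature rule for $\omega$ that has positive weights $\omega_p$ and is exact to degree $4L$. A product Gauss rule with $P=(2L+1)(4L+1)$ suffices. We write $\|f\|_P^2=\sum_p\omega_pf(g_p)^2$.

**Algorithm 1: Leave-Two-Groups-Out Estimation**

**Data:** Signal vector $\mathbf s$.
**Parameters:** $d$, $\rho$, the caps $V_i$, and $\varepsilon$.
**Output:** Decomposition $\hat\nu$.

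1. For each $1\le i,k\le N$, minimize $\|S_\nu-\mathbf s\|_P$ over $\mathcal D_i\cap\mathcal D_k$, up to an additive error $\varepsilon$. Call the result $\nu_{ik}$ and its residual $E_{ik}$.
2. For each $i$, let $m_i$ be the $(\lfloor N/2\rfloor+1)$-th smallest of $E_{i1},\dots,E_{iN}$.
3. Choose $i$ minimizing $m_i$ and return $\hat\nu=\nu_{ii}$.

### D. Implementation Issues

The kernel in (2) is 1-Lipschitz in $w$, so grids with spacing proportional to $\varepsilon$ suffice in Step 1. If the radii are given, as in [3], Step 1 can be restricted to them. Each subproblem is then a nonnegative least-squares problem with one mass constraint. Otherwise, one adds a grid search over at most $\rho/d$ radii. For fixed $d$ and $\rho$, the cost is polynomial in $N$, $P$, and $1/\varepsilon$.

## V. Theoretical Results

### A. Noiseless Data

**Theorem 1.** *Let $0\le\alpha\le1$.*

*(i) Suppose that two layered decompositions have the same signal and that every layer of each satisfies $|F_j|_0<1/2$. Then they are equal. In particular, every layered $\nu$ with $R_\alpha(\nu)<1/2$ is the unique solution of (3) for $S=S_\nu$.*

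*(ii) For any two distinct positive radii, there are two decompositions with layers at these radii that have the same signal and penalty exactly $1/2$. One has positive isotropic signal and the other has none.*

*(iii) For any finite set of shells and any $\theta>1/2$, there are two models (1) with $|\sum_j\Phi_j|_0<\theta$ whose signals agree on these shells and at $b=0$. One contains CSF and the other is pure WM. Here the $\lambda_{\parallel,j}$ are allowed to differ.*

The unweighted quantities in (1) follow from part (i).

**Corollary 1.** *Consider the models (1) in which the differences $\lambda_{\parallel,j}-\lambda_{\perp,j}$ are distinct, $\Phi_j\ne0$, $|\Phi_j|_0<1/2$, and*

$$f_0(b)=f^{\rm GM}e^{-b\lambda^{\rm GM}}+f^{\rm CSF}e^{-b\lambda^{\rm CSF}},\qquad\lambda^{\rm GM}<\lambda^{\rm CSF}.$$

*Within this class, $J$ and all diffusivities, FODFs, and tissue fractions are determined, up to the order of the RFs, by the noiseless signal at $b=0$ together with*

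*(i) one shell, if $\lambda^{\rm GM}$, $\lambda^{\rm CSF}$, and a common $\lambda_\parallel$ are known; or*

*(ii) three shells, with no diffusivity known, if $f^{\rm GM},f^{\rm CSF}>0$.*

The data used in [3] have three shells. The next result shows that the convex penalty can fail however small the occupied area is.

**Theorem 2.** *Fix two distinct positive radii and a nonempty open set $V=-V\subsetneq\mathbb S$. There are decompositions $\nu,\nu'$ with layers at these radii such that $S_\nu=S_{\nu'}$, and $\Lambda(\nu)=\Lambda(\nu')$ for all $\alpha$ and all weights $\gamma_j$. The FODF of $\nu$ is carried by $V$, while that of $\nu'$ has positive density everywhere outside $V$.*

### B. General Dictionaries

A *dictionary* is a compact set $K=-K\subset\mathbb R^3$. It is *identifiable* if distinct decompositions carried by $K$ have distinct signals.

**Theorem 3.** *Let $\Omega$ be the unbounded component of $\mathbb R^3\setminus K$, and let $\operatorname{cap}$ denote Newtonian capacity. Then $K$ is identifiable if and only if, for every $w\in K$,*

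$$\sum_{n\ge1}2^n\operatorname{cap}\{x\in\Omega:2^{-n-1}<|x-w|\le2^{-n}\}=\infty.\tag{4}$$

Informally, every RF in the dictionary must be exposed to the outside. This gives half-sphere results with infinitely many RFs.

**Corollary 2.** *Suppose that two decompositions have the same signal and that the closed supports of their FODFs each have area less than $1/2$. Then their isotropic signals are equal. The decompositions themselves are equal in each of the following cases:*

*(i) each is carried by spheres about the origin whose radii form a nowhere dense set;*

*(ii) both FODF supports have area zero;*

*(iii) each is carried by a set $\{0\}\cup\{h(v)v:v\in\mathbb S\}$, with its own positive even Lipschitz function $h$.*

In case (iii), the RF is an unknown function of direction.

Some restriction on the RFs is necessary. By Theorem 3, a point together with a small sphere around it (and their antipodes) is not identifiable, although it occupies an arbitrarily small area. Conversely, Theorem 1(ii) shows that finitely many RFs do not suffice without a restriction on area. Sparsity across groups and sparsity within groups are thus both needed.

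### C. Noisy Data

Let $\operatorname{dist}(\nu,\nu')$ be the supremum of $|\int\varphi\,d(\nu-\nu')|$ over 1-Lipschitz functions with $|\varphi|\le1$. Let $\operatorname{dist}_{\rm rad}$ be the same supremum over radial functions.

On $\mathcal D$, the first controls the bounded-Lipschitz error of the FODF. The second controls the errors in the isotropic signal and in the distribution of anisotropies. When a common $\lambda_\parallel$ is known, it also controls the error in the WM fraction $\int_{w\ne0}e^{b\lambda_\parallel-|w|^2}d\nu$.

**Theorem 4.** *In the setting of Section IV-C, there are constants $c,C>0$, depending only on $d,\rho,\vartheta$, such that the following hold.*

*(i) Let $\nu\in\mathcal D$ have more than $N/2$ empty caps, and let $\|\mathbf s-S_\nu\|_P\le\varepsilon$. Then Algorithm 1 satisfies*

$$\operatorname{dist}(\hat\nu,\nu)\le C/L,\qquad\operatorname{dist}_{\rm rad}(\hat\nu,\nu)\le Ce^{-cL}.$$

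*(ii) Over the same class, every estimator based on the shell has worst-case error at least $c/L$ in $\operatorname{dist}$ and at least $e^{-CL}$ in the isotropic signal. This remains true if there is one layer of known radius, the FODF is known to be carried by $V_1$, and the whole shell is observed with uniform error at most $\varepsilon$.*

*(iii) If only $\lfloor N/2\rfloor$ caps are required to be empty, the isotropic signal is not determined even without noise.*

## VI. Discussion

Theorem 4 shows that, in this class, ignorance of the RFs and of the active groups affects only the constants. The constants obtained from our proof deteriorate quickly as $d$ or $\vartheta$ decreases. The theorem therefore does not certify accuracy at clinical noise levels for closely spaced RFs.

FODFs with small tails are covered approximately. If a majority of the caps together carry mass $\eta$, deleting that mass changes the signal by at most $\eta$. Theorem 4 then applies to the trimmed decomposition with noise level $\varepsilon+\eta$, provided this is at most one.

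Our results concern the estimation problem and Algorithm 1. They do not show that the hard thresholding iteration of [3] reaches a global minimizer. Theorem 2 does not cover reweighting schemes whose weights depend on direction. Finally, if GM and CSF each have many RFs, Theorem 1 determines their combined signal on each shell, but not its division between the two tissues.

## VII. Conclusion

For finitely many tensor RFs, one noiseless shell determines the shell-weighted decomposition through ℓ₀ sparse-group estimation, up to a threshold of exactly half the sphere. With bounded, separated anisotropies and a majority of empty caps, recovery from noisy samples is possible at the same orders of error as with a known RF. Optimal rates without separation, and a multi-shell version of Theorem 3, are left for future work.

## Appendix

We first relate the signal to a differential equation (Lemmas 1–3), and then prove the theorems in order.

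Throughout, $Y$ is a real spherical harmonic of degree $\ell$ with unit norm in $L^2(\omega)$, so that $|Y|\le\sqrt{2\ell+1}$. We write $F(Y)=\int Y\,dF$, and $\|F\|$ for total variation. For a function $h$, we abbreviate $[h\omega]_r$ to $[h]_r$. The notation $\nu\sim\nu'$ means $S_\nu=S_{\nu'}$ and is also used for signed measures. *Atomic* means finitely supported.

### A. The Harmonic Oscillator

Define

$$H=-\Delta+1+|w|^2,\qquad\psi_g(w)=e^{|w|^2/2-(w\cdot g)^2}.$$

Solutions of $Hu=0$ are real analytic and satisfy the maximum principle and Harnack's inequality.

Let $p_\ell(r)=r^\ell\sum_{k\ge0}c_kr^{2k}$, where $c_{-1}=0$, $c_0=1$, and

$$2k(2k+2\ell+1)c_k=c_{k-1}+c_{k-2}\qquad(k\ge1).$$

The series converges everywhere, and $u_Y(rv)=p_\ell(r)Y(v)$ solves $Hu_Y=0$. Up to a constant factor, it is the only solution with this angular dependence that is smooth at the origin. The $c_k$ are positive and nonincreasing in $\ell$. Hence $p_\ell(r)/r^\ell$ is increasing and lies between $1$ and $p_0(r)$. On any fixed bounded interval, $p_\ell$ and $p_\ell'$ are at most $C^{\ell+1}$.

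**Lemma 1.** *For every $g\in\mathbb S$, we have $H\psi_g=0$. If $\nu$ is a compactly supported even signed measure, $\sigma=e^{-|w|^2/2}\nu$, and $\ell$ is even, then*

$$\int S_\nu Y\,d\omega=a_\ell\int u_Y\,d\sigma,\qquad a_\ell=\frac{(-1)^{\ell/2}}{(\ell/2)!}\prod_{k=1}^{\ell}\frac{k}{2k+1}.\tag{5}$$

**Proof.** Write $w=tg+y$ with $y\perp g$. Then $\psi_g=e^{-t^2/2}e^{|y|^2/2}$, so

$$\Delta\psi_g=\big((t^2-1)+(|y|^2+2)\big)\psi_g=(1+|w|^2)\psi_g.$$

By the Funk–Hecke formula,

$$\int\psi_g(rv)Y(g)\,d\omega(g)=e^{r^2/2}\kappa_\ell(r)Y(v),\qquad\kappa_\ell(r)=\frac12\int_{-1}^1e^{-r^2t^2}P_\ell(t)\,dt,$$

where $P_\ell$ is the Legendre polynomial. The left side is a smooth solution of $Hu=0$, and is therefore a multiple of $u_Y$. Expanding the exponential and using $\frac12\int_{-1}^1t^\ell P_\ell\,dt=\prod_{k=1}^\ell k/(2k+1)$ shows that the multiple is $a_\ell$. Since $S_\nu(g)=\int\psi_g\,d\sigma$, we obtain (5). ∎

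In particular, $\kappa_\ell(r)=a_\ell e^{-r^2/2}p_\ell(r)\ne0$ for even $\ell$ and $r>0$. The signal of $[F]_r$ has coefficients $\kappa_\ell(r)F(Y)$. Thus $[F]_r\sim0$ implies $F=0$. Also,

$$\delta_0\sim[1/\kappa_0(r)]_r.\tag{6}$$

**Lemma 2.** *For $0<r<s$, there is a linear map $T=T_{r,s}$ from even signed measures on $\mathbb S$ to even real analytic functions such that:*

*(i) $[\tau]_r\sim[T\tau]_s$, and $T$ multiplies the component of even degree $\ell$ by $\kappa_\ell(r)/\kappa_\ell(s)>0$;*

*(ii) $\tau\ge0$ implies $T\tau\ge0$;*

*(iii) for each nonempty open $V=-V$, the images of the atomic measures in $V$ are uniformly dense in the even continuous functions.*

**Proof.** We have $0<\kappa_\ell(r)/\kappa_\ell(s)\le e^{s^2/2}(r/s)^\ell$. The Legendre series

$$k(t)=\sum_{\ell\text{ even}}(2\ell+1)\frac{\kappa_\ell(r)}{\kappa_\ell(s)}P_\ell(t)$$

therefore converges uniformly on a complex neighborhood of $[-1,1]$. The function $T\tau(v)=\int k(v\cdot v')\,d\tau(v')$ is real analytic, and (i) follows by comparing coefficients.

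Let $Q\ge0$ be an even polynomial on $\mathbb S$. Then $T(Q\omega)(v)=e^{(s^2-r^2)/2}u(rv)$, where $Hu=0$ in the ball of radius $s$ and $u(sv)=Q(v)$. By the maximum principle, $u\ge0$. Hence $k\ge0$, which proves (ii).

Suppose that an even signed measure $\mu$ annihilates all the images in (iii). Then $T\mu=0$ on $V$, and so everywhere by analyticity. By (i), $\mu=0$. The Hahn–Banach theorem gives (iii). ∎

For a signed measure $\sigma$ supported in $\{|w|\le\rho\}$, let $B=\{|x|<5\rho\}$ and define the potential

$$U(x)=\int G(x,w)\,d\sigma(w).$$

Here $G$ is the Dirichlet Green function of $H$ in $B$. It is symmetric and satisfies $0\le G(x,w)\le1/(4\pi|x-w|)$. Thus $U\in L^1(B)$, and $HU=\sigma$ in the sense of distributions.

**Lemma 3.** *For $\rho<s<5\rho$,*

$$\int U(sv)Y(v)\,d\omega(v)=\frac{q_\ell(s)}{4\pi}\int u_Y\,d\sigma,\qquad 0<q_\ell(s)\le s^{-\ell-1},\tag{7}$$

*where $q_\ell(s)=p_\ell(s)\int_s^{5\rho}t^{-2}p_\ell(t)^{-2}\,dt$.*

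**Proof.** The function $q_\ell$ solves the same radial equation as $p_\ell$ and vanishes at $5\rho$. Moreover, $p_\ell q_\ell'-p_\ell'q_\ell=-s^{-2}$ at $s$. Hence

$$z(rv)=\frac1{4\pi}p_\ell(\min(r,s))\,q_\ell(\max(r,s))\,Y(v)$$

vanishes on $\partial B$ and satisfies $Hz=[Y]_s$. It is therefore the Green potential of $[Y]_s$. Integrating it against $\sigma$ gives the identity in (7). The bound follows from $p_\ell(t)\ge(t/s)^\ell p_\ell(s)$ for $t\ge s$, and from $p_\ell(s)\ge s^\ell$. ∎

### B. The Threshold

**Proof of Theorem 1.** (i) By adding zero layers, we may assume that the two decompositions have the same radii. Suppose that some layers differ. Let $s$ be the largest radius at which they do, and let $F,F'$ be the layers there.

By Lemma 2 and (6), the difference of all the remaining terms has the same signal as $[h]_s$ for some real analytic $h$. Thus $[F-F'+h\omega]_s\sim0$, and so

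$$F'-F=h\omega.$$

Since $|F|_0+|F'|_0<1$, both measures vanish on a common set of positive area. The analytic function $h$ vanishes almost everywhere on that set, and hence identically. This contradicts $F\ne F'$. All layers therefore agree, and then so do the isotropic signals.

The assertion about (3) follows from $R_\alpha\ge\max_j|F_j|_0$.

(ii) Let the radii be $r<s$. Take $\tau=\delta_e+\delta_{-e}$ for some $e\in\mathbb S$, and put $h=T\tau$. By Lemma 2, $h$ is nonnegative, analytic, and nonconstant. Its level sets have area zero, so there is $t>0$ with $\omega\{h>t\}=\omega\{h<t\}=1/2$. By Lemma 2 and (6),

$$[\tau]_r+[(t-h)^+]_s\ \sim\ t\kappa_0(s)\,\delta_0+[(h-t)^+]_s.$$

Both sides have penalty $1/2$.

(iii) Let the weightings be $0=b_0<b_1<\dots<b_m$. Choose distinct positive numbers $\lambda_0,\dots,\lambda_m$. A nontrivial real exponential sum with $m+1$ terms has at most $m$ real zeros. Hence the matrix $M=(e^{-b_a\lambda_k})_{a,k=0}^m$ is invertible.

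Fix $0<\beta_1<\beta_2$. We use the RFs $(\lambda_\perp,\lambda_\parallel)=(\lambda_k,\lambda_k+\beta_i)$, which we call *inner* for $i=1$ and *outer* for $i=2$. Let $h(v)=v_3^2-1/4$, which is positive on half of the sphere and negative on half. Put $n_a=\sum_kM_{ak}$.

Let $\eta>0$. For $a\ge1$, Lemma 2(iii) gives an atomic $\tau_a$ such that

$$h_a=T_{\sqrt{b_a\beta_1},\sqrt{b_a\beta_2}}\,\tau_a+\frac{e^{-b_a\lambda^{\rm CSF}}}{\kappa_0(\sqrt{b_a\beta_2})}$$

is uniformly within $\eta$ of $n_ah$. Put $h_0=n_0h$, and let $\tau_0$ be atomic with $\tau_0(\mathbb S)=\int h_0\,d\omega-1$.

Form a signed model with the following parts:

- one unit of CSF;
- the FODF $\sum_a(M^{-1})_{ka}\tau_a$ on the $k$-th inner RF;
- the FODF $-\sum_a(M^{-1})_{ka}h_a\,\omega$ on the $k$-th outer RF.

Its signal vanishes at $b_0$ by the choice of $\tau_0$, and on the other shells by Lemma 2 and (6). Its positive and negative parts therefore have equal signals, and only the positive part contains CSF.

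The inner FODFs are atomic, and every outer density equals $-h+O(\eta)$ uniformly. The areas occupied by the two parts thus tend to $1/2$ as $\eta\to0$. ∎

**Proof of Corollary 1.** By Theorem 1(i), each shell determines $J$, the differences $\lambda_{\parallel,j}-\lambda_{\perp,j}$, the measures $e^{-b\lambda_{\perp,j}}\Phi_j$, and $f_0(b)$. In case (i), $\lambda_{\perp,j}$ follows from the known $\lambda_\parallel$. In case (ii), it follows from the ratio of the masses on two shells.

Hence each $\Phi_j$ is known, and so is $f_0(0)=S(0,g)-\sum_j\Phi_j(\mathbb S)$. In case (i), we now have two independent linear equations for $f^{\rm GM}$ and $f^{\rm CSF}$. In case (ii), the difference of two candidates for $f_0$ is an exponential sum with at most four terms and at least four zeros, so it vanishes identically. ∎

**Proof of Theorem 2.** Let the radii be $r<s$. Choose an even continuous function with mean zero that equals $-1$ outside $V$. Approximate it uniformly by $T\tau$ with $\tau$ atomic in $V$.

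The mean of $T\tau$ is $\tau(\mathbb S)\kappa_0(r)/\kappa_0(s)$, so $\tau(\mathbb S)$ tends to zero with the approximation error. Subtract this mass at a fixed antipodal pair in $V$. For a sufficiently good approximation, we obtain $\tau(\mathbb S)=0$, and $h=T\tau$ has mean zero and is negative outside $V$. Set

$$\nu=[\tau^-]_r+[h^+]_s,\qquad\nu'=[\tau^+]_r+[h^-]_s.$$

These have equal signals and the stated FODFs. They also have equal masses at each radius. In each decomposition, the FODFs of the two layers are mutually singular, so $\Lambda$ reduces to $\sum_j\gamma_jF_j(\mathbb S)$. Hence $\Lambda(\nu)=\Lambda(\nu')$. ∎

### C. General Dictionaries

Let $X$ be Brownian motion with generator $\Delta$, and define

$$Z_t=\exp\Big(-\int_0^t(1+|X_s|^2)\,ds\Big),\qquad\zeta=\inf\{t>0:X_t\in\Omega\}.$$

We use the following classical facts [16], [17].

- *Wiener's test and the zero–one law.* Starting from $w$, we have $\zeta=0$ almost surely if (4) holds, and $\zeta>0$ almost surely otherwise.
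- *Cone condition.* Condition (4) holds at the vertex of any truncated open cone contained in $\Omega$.
- *Feynman–Kac formula.* In a smooth bounded open set with exit time $\xi$, the solution of $Hu=0$ with continuous boundary values $\varphi$ is $u(w)=\mathbb E_w[Z_\xi\varphi(X_\xi)]$.

**Proof of Theorem 3.** Suppose that (4) fails at $w\in K$. Up to time $\zeta$, the path stays in the compact set $\hat K=\mathbb R^3\setminus\Omega$, and $X_\zeta\in\partial\Omega\subset K$. By Lemma 1 and Itô's formula, $Z_t\psi_g(X_t)$ stopped at $\zeta$ is a bounded martingale. Thus

$$\psi_g(w)=\int\psi_g\,d\mu\quad\text{for all }g,\qquad\mu(A)=\mathbb E_w[Z_\zeta\mathbf 1_A(X_\zeta)].$$

Since $\zeta>0$, the mass of $\mu$ is less than one. The even parts of $\delta_w$ and $\mu$ are therefore different. Multiplying them by $e^{|x|^2/2}$ gives distinct decompositions on $K$ with the same signal.

For the converse, let $\nu\sim\nu'$ be carried by $K$. Let $U$ be the potential of $\sigma=e^{-|w|^2/2}(\nu-\nu')$, with $\rho$ chosen so that $K\subset\{|w|\le\rho\}$. Every integral $\int u_Y\,d\sigma$ vanishes, by (5) for even degrees and by symmetry for odd degrees. Lemma 3 gives $U=0$ for $\rho<|x|<5\rho$. By analyticity, $U=0$ on the connected set $\Omega\cap B$.

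Suppose that $Hu=0$ near $\hat K$. Choose a smooth cutoff $\chi$ that equals one near $\hat K$ and has compact support in both $B$ and the domain of $u$. Then

$$\int u\,d\sigma=\int U\,H(\chi u)\,dx=0.$$

Choose smooth open sets $D_n\supset\hat K$ lying within distance $1/n$ of $\hat K$, with exit times $\xi_n$. For a path starting in $K$, we have $\xi_n\ge\zeta$. If $X_t\in\Omega$, then $\xi_n\le t$ for all large $n$. Hence $\xi_n\to\zeta$.

Apply the last identity to $u(w)=\mathbb E_w[Z_{\xi_n}\varphi(X_{\xi_n})]$, with $\varphi$ bounded and continuous. Dominated convergence gives

$$\int\mathbb E_w[Z_\zeta\varphi(X_\zeta)]\,d\sigma(w)=0.\tag{8}$$

The derivation of (8) did not use (4). If (4) holds throughout $K$, then $\zeta=0$ and (8) reads $\int\varphi\,d\sigma=0$. Hence $\nu=\nu'$. ∎

**Proof of Corollary 2.** Let $E$ be the union of the two FODF supports. It is a proper closed subset of $\mathbb S$. Let $K$ be the union of the supports of the decompositions and the origin. Every open ray in a direction outside $E$ lies in $\Omega$, so (4) holds at the origin.

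Identity (8) states that a finite signed measure is zero, so it also holds for $\varphi=\mathbf 1_{\{0\}}$. Brownian motion started away from the origin almost surely never hits it. Thus (8) gives $\sigma(\{0\})=0$, which is the first assertion. It remains to verify (4) in the three cases.

(i) The set $A=\{|w|:w\in K\}$ is closed and nowhere dense. Each sphere about the origin with radius outside $A$ meets a ray in $\Omega$, and so lies in $\Omega$. In any initial time interval, $|X_t|$ almost surely covers a nondegenerate interval, which cannot be contained in $A$. Hence $\zeta=0$.

(ii) The complement of $\Omega$ has volume zero. Hence almost surely $X_{1/n}\in\Omega$ for all $n$.

(iii) Let the two functions be $h$ and $h'$. The regions

$$\{rv:r>\max(h(v),h'(v))\},\qquad\{rv:0<r<\min(h(v),h'(v))\}$$

are connected, avoid $K$, and meet a ray in $\Omega$. They therefore lie in $\Omega$. Since the maximum and minimum are Lipschitz, every point of $K$ is the vertex of a truncated open cone in one of these regions. ∎

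### D. Stability and Optimality

From here on, $c$ and $C$ denote positive constants that depend only on $d,\rho,\vartheta$ and may change from line to line.

**Lemma 4.** *If $\nu,\nu'\in\mathcal D_i$ for the same $i$, and $\|S_\nu-S_{\nu'}\|_P\le5\varepsilon$, then*

$$\operatorname{dist}(\nu,\nu')\le C/L,\qquad\operatorname{dist}_{\rm rad}(\nu,\nu')\le Ce^{-cL}.$$

**Proof.** Put $S=S_\nu-S_{\nu'}$ and $\sigma=e^{-|w|^2/2}(\nu-\nu')$, so that $\|\sigma\|\le2$. Let $U$ be the potential of $\sigma$.

*Step 1: The potential is small outside the layers.* By Taylor's theorem, $S$ is uniformly within $2\rho^{2L+2}/(L+1)!$ of a polynomial of degree at most $2L$. The quadrature integrates the square of that polynomial exactly. Hence

$$\|S\|_{L^2(\omega)}\le5\varepsilon+\frac{4\rho^{2L+2}}{(L+1)!}\le\frac{C^L}{L!}.$$

Since $|a_\ell|\ge3^{-\ell}/(\ell/2)!$, equation (5) gives, for even $\ell\le L$,

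$$\Big|\int u_Y\,d\sigma\Big|\le\frac{C^L\lfloor L/2\rfloor!}{L!}\le Ce^{-L}.$$

For odd $\ell$ the integral is zero. For every $\ell$ its absolute value is at most $C\sqrt{2\ell+1}\,\rho^\ell$.

These bounds hold for all unit $Y$, so (7) bounds the norm of each harmonic component of $U(s\,\cdot)$. For $2\rho\le s\le4\rho$, summing over $\ell$ yields

$$\|U(s\,\cdot)\|_{L^2(\omega)}\le Ce^{-L}+C\sum_{\ell>L}\sqrt{2\ell+1}\,2^{-\ell}\le Ce^{-cL}.\tag{9}$$

*Step 2: Smallness passes through the empty cap.* Let $A$ consist of zero and all radii of $\nu$ and $\nu'$. Let $W$ be the set of $x$ such that $|x|\le2\rho$ and $|x|$ is at distance at least $d/12$ from $A$.

Join $3\rho e_i$ to $x\in W$ by following the ray down to $|x|e_i$, and then a great circle on the sphere of radius $|x|$. This path has length at most $C$. Since $V_i$ is empty for both decompositions, the path stays at distance at least $5a$ from the support of $\sigma$, where $a=d\sin\vartheta/60$.

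For each $y$ on the path, we therefore have $HU=0$ and $|U|\le C$ on the ball $B(y,4a)$. The three-spheres inequality [18, Theorem 1.10] states that

$$\|U\|_{L^2(B(y,2a))}\le C\|U\|_{L^2(B(y,a))}^{\beta}\|U\|_{L^2(B(y,4a))}^{1-\beta},$$

where $C$ and $\beta\in(0,1)$ depend only on $a$ and $\rho$.

Start from (9) and move along the path in steps of length at most $a$. Each new ball of radius $a$ lies in the previous ball of radius $2a$. After a bounded number of steps, we obtain $\|U\|_{L^2(B(x,a))}\le Ce^{-cL}$. Covering $W$ by a bounded number of these balls gives

$$\|U\|_{L^2(W)}\le Ce^{-cL}.\tag{10}$$

*Step 3: The layers decouple.* Pair a radius of $\nu$ with a radius of $\nu'$ if they differ by at most $d/4$. Each radius has at most one partner. Pair each remaining layer with a zero layer at the same radius. The intervals spanned by these pairs, together with $\{0\}$, are more than $d/4$ apart.

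For one such interval, choose a smooth radial cutoff $\chi$ that equals one at radii within $d/12$ of the interval and vanishes beyond distance $d/6$. Its first two derivatives can be bounded by $C$, and they are supported in $W$. Since $Hu_Y=0$,

$$\int\chi u_Y\,d\sigma=-\int U\,(2\nabla\chi\cdot\nabla u_Y+u_Y\Delta\chi)\,dx.$$

Only the radial derivative of $u_Y$ occurs here. By (10), the right side is at most $C^{\ell+1}e^{-cL}$ in absolute value.

For the interval $\{0\}$ and $\ell=0$, this gives

$$|\nu(\{0\})-\nu'(\{0\})|\le Ce^{-cL}.\tag{11}$$

Now consider a pair $[F]_r,[F']_{r'}$, named so that $r\le r'$. Dividing by $p_\ell(r')\ge d^\ell$ gives

$$\Big|\frac{p_\ell(r)}{p_\ell(r')}e^{-r^2/2}F(Y)-e^{-r'^2/2}F'(Y)\Big|\le C^{\ell+1}e^{-cL}.\tag{12}$$

*Step 4: Nonnegativity forces paired radii together.* Let $Q(v)=(v\cdot e_i)^{2n}$, with harmonic components $Q_\ell$. Each component has norm at most one. Define

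$$u(tv)=\sum_{\ell\le2n}\frac{p_\ell(t)}{p_\ell(r')}Q_\ell(v).$$

Since $F'(V_i)=0$, summing (12) over the components gives

$$e^{-r^2/2}\int u(rv)\,dF(v)\le\cos^{2n}\vartheta+C^{n+1}e^{-cL}.\tag{13}$$

The function $u$ solves $Hu=0$ in the ball of radius $r'$, with boundary values $Q\ge0$. Thus $u\ge0$ there. Also, $u(0)=1/((2n+1)p_0(r'))$. Harnack's inequality gives $u\ge c/(2n+1)$ on the sphere of radius $r'/2$.

The radial solution

$$z(t)=p_0(t)\int_t^{r'}s^{-2}p_0(s)^{-2}\,ds$$

satisfies $z(r')=0$, $z(r'/2)\le C$, and $z(t)\ge c(r'-t)$. Compare $u$ with a multiple of $z$ on the annulus $r'/2\le|w|\le r'$, which contains the sphere of radius $r$. The maximum principle gives

$$u(rv)\ge\frac{c(r'-r)}{2n+1}\qquad(v\in\mathbb S).$$

Insert this into (13), and take $n=\lfloor c_1L\rfloor$ with a sufficiently small constant $c_1>0$. We obtain

$$(r'-r)\|F\|\le Ce^{-cL}.\tag{14}$$

The coefficients of $F(Y)$ and $F'(Y)$ in (12) differ by at most $C^{\ell+1}(r'-r)$. Together with (14), this yields

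$$|(F-F')(Y)|\le C^{\ell+1}e^{-cL}.\tag{15}$$

*Step 5: Conclusion.* Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$. The contribution of one pair to $\int\varphi\,d(\nu-\nu')$ has absolute value at most

$$(r'-r)\|F\|+\Big|\int\varphi(r'v)\,d(F-F')(v)\Big|.$$

If $\varphi$ is radial, this is at most $Ce^{-cL}$, by (14) and by (15) with $\ell=0$.

In general, we use Jackson's theorem on the sphere [19]. It gives a polynomial of degree at most $n$ that is uniformly within $C/(n+1)$ of $\varphi(r'\,\cdot)$. The harmonic components of this polynomial have norm at most $C$. By (14) and (15), the contribution is at most

$$\frac{C}{n+1}+C^{n+1}e^{-cL}.$$

Taking $n=\lfloor c_2L\rfloor$ with $c_2>0$ sufficiently small bounds this by $C/L$. There are at most $2\rho/d$ pairs, and (11) handles the origin. ∎

**Proof of Theorem 4.** (i) Call $k$ *good* if $\nu\in\mathcal D_k$. If $i$ and $k$ are both good, then $E_{ik}\le2\varepsilon$. Since a majority of the indices are good, $m_i\le2\varepsilon$ for every good $i$.

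The index $i$ selected by the algorithm therefore has $E_{ik}\le2\varepsilon$ for a majority of $k$. At least one such $k$ is good. Because $\nu_{ik}\in\mathcal D_i$, we also have $E_{ii}\le3\varepsilon$.

Lemma 4 now applies to $\nu_{ii},\nu_{ik}\in\mathcal D_i$ and to $\nu_{ik},\nu\in\mathcal D_k$. The triangle inequality proves (i).

(ii) Fix $r\in[d,\rho]$. Choose an integer $n$ with $2L\le n\le CL$ and $\lceil n/2\rceil!\ge\rho^{2n+2}$. Then

$$\frac{\rho^{2n+2}}{(n+1)!}\le\frac1{(L+1)!}<\varepsilon.$$

Suppose that an even signed measure $\tau$ with $\|\tau\|\le1$ annihilates all polynomials of degree at most $2n$. By Taylor's theorem, the signal of $[\tau]_r$ is then at most $\varepsilon$ in absolute value everywhere. We construct two such measures.

First, choose $(2n+1)^2+1$ points in one component of $V_1$, at mutual distances at least $c/n$. The polynomials of degree at most $2n$ on $\mathbb S$ have dimension $(2n+1)^2$. Hence some nonzero signed measure on these points annihilates them. Symmetrize it and normalize it to obtain $\tau$ with $\|\tau\|=1$.

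There is a 1-Lipschitz function, bounded by one, that takes the values $\pm c/n$ on the atoms of $[\tau]_r$ according to their signs. Thus $[\tau^+]_r$ and $[\tau^-]_r$ are at distance at least $c/n$, while their signals differ by at most $\varepsilon$.

Second, let $V'\subset V_1$ be the closed concentric cap of half the angle. The Bernstein–Walsh inequality for a circular arc, applied on great circles through $e_1$, gives

$$\max_{\mathbb S}|Q|\le C^n\max_{V'}|Q|\qquad(\deg Q\le2n).$$

By the Hahn–Banach theorem and symmetrization, there is an even signed measure $\mu$ on $V'$ that agrees with $\omega$ on these polynomials and has $\|\mu\|\le C^n$. Put $t=1/(1+\|\mu\|)$ and $\tau=t(\mu-\omega)$. By (6), the decompositions

$$t[\mu^+]_r\qquad\text{and}\qquad t[\mu^-]_r+t\kappa_0(r)\delta_0$$

have signals that differ by at most $\varepsilon$. Their isotropic signals differ by $t\kappa_0(r)\ge e^{-CL}$.

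All four decompositions belong to $\mathcal D$ and have at least $N-1>N/2$ empty caps. Within each pair, the signal of the first is admissible data for both. Any estimator therefore errs by at least half the separation on one member of the pair. This proves (ii).

(iii) Choose an even continuous function that equals $1$ on $\lfloor N/2\rfloor$ of the caps and $-1$ on the others. By Lemma 2(iii), there is an atomic $\tau$, supported outside the closures of all the caps, such that

$$h=T_{d,2d}\,\tau+1/\kappa_0(2d)$$

is uniformly within $1/2$ of this function. Then

$$\delta_0+[\tau^+]_d+[h^-]_{2d}\ \sim\ [\tau^-]_d+[h^+]_{2d}.$$

After multiplication by a common small positive constant, both sides belong to $\mathcal D$. Each has at least $\lfloor N/2\rfloor$ empty caps, and their isotropic signals differ. ∎
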